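\documentclass[a4paper,12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,tikz}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ps}{\mathcal{P}^{\mathrm{sph}}_d}
\newcommand{\Pl}{\mathcal{P}^{\mathrm{light}}_d}
\newcommand{\eps}{\varepsilon}
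\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ow}{\overline w}
\newcommand{\uw}{\underline w}

\begin{document}
\title{Complete Optimal Transport Q-Q Plots:\\ A Bow Tie in Place of the Diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal transport (OT) Q-Q plot compares two multivariate samples by matching both to one reference sample in the unit ball. When the two distributions agree, the plot is known to approach the diagonal after its extreme points have been trimmed. In practice all the points are drawn, and the extreme ones are used to compare tails. We find the limit of this complete plot for spherical light-tailed distributions. For two standard Gaussian samples in dimension $d\ge2$, each panel, divided by $\sqrt{2\log n}$, converges to a solid bow tie whose edges have slopes $\sqrt{2/(d+1)}$ and $\sqrt{(d+1)/2}$. The reason is that the $n^{(d-1)/(d+1)}$ largest observations of the two samples are paired without regard to their size. On a logarithmic scale the limit does not depend on the two distributions. Within this class, the complete plot approaches the diagonal if and only if the distributions agree and satisfy an explicit condition, which requires tails lighter than doubly exponential. A change of reference distribution makes the bow tie as thin as desired.
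\end{abstract}

{\it Keywords:} Q-Q plots; optimal matching; multivariate quantile; limit set; tail behaviour; boundary regularity

\section{Introduction}

The Q-Q plot of two univariate samples pairs their order statistics, and its two ends are commonly used to compare tails. For two samples from the same normal distribution the whole plot, ends included, approaches the diagonal.

Multivariate versions were proposed by \cite{Easton1990} and \cite{Dhar2014}. More recently, \cite{Singha2024} matched each of the two samples optimally to a common uniform sample in the unit ball, and plotted the observations that share a reference point against each other, one coordinate at a time. Their Theorem 3.2 concerns the part of the plot that comes from a fixed compact subset of the open ball. In their experiments, however, the compact set contains the whole reference sample, and the ends of the plot serve to detect outliers and heavy tails. This raises a question: \emph{what does the complete plot look like when the two distributions are equal?}

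The available theory does not reach these points. For unbounded distributions, uniform consistency of empirical OT quantiles is known on compact subsets of the ball; see \cite{Chernozhukov2017}, \cite{Hallin2021}, \cite{Ghosal2022} and, in great generality, \cite{Segers2022}. The rates for unbounded distributions in \cite{Divol2022} and \cite{Ding2024} are in $L^2$, and so say little about a vanishing fraction of the sample. \cite{Gonzalez2026} obtain fast rates and a central limit theorem for empirical potentials, rather than for individual matched pairs. \cite{Reber2026} describe the tail of the population coupling between two regularly varying distributions. Limit sets are classical for univariate Q-Q plots \citep{Das2008} and for light-tailed sample clouds \citep{Davis1988}. We know of no such result for an OT Q-Q plot.

We show that the complete plot has a two-dimensional limit. Put $\kappa=2/(d+1)$, and say that an observation has \emph{level} $s$ if the density at that observation equals $n^{-s}$. The results are as follows.
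\begin{itemize}
\item[(i)] For any two spherical light-tailed distributions, the set of pairs of levels in the plot converges to the diagonal segment from $(0,0)$ to $(\kappa,\kappa)$, followed by the solid triangle with vertices $(\kappa,\kappa)$, $(1,\kappa)$ and $(\kappa,1)$. About $n^{1+\kappa-s-t}$ pairs lie beyond a point $(s,t)$ of the triangle, as they would under random pairing (Theorem~\ref{thm:main}).
\item[(ii)] For equal distributions with Weibull-type tails, each rescaled panel converges to an explicit bow tie (Corollary~\ref{cor:bowtie}; see Figure~\ref{fig}).
\item[(iii)] In the spherical class, we give a necessary and sufficient condition for the complete plot to approach the diagonal (Theorem~\ref{thm:criterion}). The Gaussian distribution fails it in every dimension $d\ge2$.
\item[(iv)] The triangle is filled without any assumption of symmetry (Proposition~\ref{prop:fill}). That the plot goes no further is proved only in the spherical case.
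\item[(v)] For a reference density of order $(1-\|u\|)^{m/2-1}$ near the sphere, the same results hold with $\kappa=m/(d+m-1)$. The bow tie therefore closes as $m$ grows.
\end{itemize}

The proof has two halves. The first is a lower-tail inequality for optimal assignments (Lemma~\ref{lem:insertion}). It uses the dual prices of \cite{Leonard1983}, and the device of adding one point and following an alternating path, familiar from the random assignment problem \citep{Wastlund2009}. The second is a regularity estimate for the empirical potential up to the sphere, where the population quantile is unbounded. It follows the improvement-of-flatness scheme of \cite{Savin2007}, with a level-set argument in the spirit of \cite{Talenti1976}. Large-scale regularity for optimal matching was developed by variational methods in \cite{Goldman2018}; see also \cite{Goldman2026}. Boundary regularity for continuous degenerate densities is studied in \cite{Jhaveri2022}. We do not use the theorems of these papers.

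\medskip
\noindent{\it Notation:} $B^d$ is the open unit ball, $S^{d-1}$ its boundary, and $d\ge2$ throughout. $L_\eta$ is the $\eta$-neighbourhood of the diagonal of $\R^2$. For a set $A$, $A^\gamma$ is its closed $\gamma$-neighbourhood. Convergence of sets refers to the Hausdorff distance, and ``w.h.p.'' means with probability tending to one. Constants $c,C>0$ may change from line to line and do not depend on $n$.

\medskip
\noindent{\it Structure of the paper:} Section~\ref{sec:prelim} sets up the distributions and the plot. Section~\ref{sec:pairing} shows that extreme observations of very different sizes are paired. Section~\ref{sec:reg} studies the empirical potential near the sphere. Section~\ref{sec:shape} combines the two into the main theorems, and Section~\ref{sec:examples} gives examples.

\section{Background and preliminaries on quantiles and matchings}\label{sec:prelim}

\subsection{Reference and target distributions}

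The reference distribution $\mu$ on $B^d$ has density $(1-\|u\|)^{m/2-1}p(\|u\|)$, where $m\ge2$ is an integer, $p\in C^2((0,1])$ and $\inf p>0$. We put
\[
\kappa=\frac{m}{d+m-1}.
\]
The uniform distribution of \cite{Singha2024} and the spherical uniform distribution of \cite{Hallin2021} both have $m=2$.

\begin{definition}[Light tails]
A \emph{tail exponent} is a continuous function $V$ on $[0,\infty)$ which is $C^2$ with $V'>0$ for large $r$, and satisfies $V''/(V')^2\to0$ at infinity. The class $\Ps$ consists of the distributions with density $f(x)=e^{-V(\|x\|)}$ for a tail exponent $V$. The larger class $\Pl$ consists of those with a continuous positive density such that
\[
-\log f(x)\sim\phi(x/\|x\|)\,V(\|x\|),\qquad\|x\|\to\infty,
\]
for a tail exponent $V$ and a continuous function $\phi>0$ on $S^{d-1}$.
\end{definition}

This is a condition of von Mises type. It allows $V(r)=r^\alpha$ for any $\alpha>0$, as well as $(\log r)^2$ and $\exp(r^\alpha)$ for large $r$.

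Let $\nu\in\Ps$. Write points of the ball as $u=(1-h)\omega$ with $\omega\in S^{d-1}$, and set
\[
M(h)=\mu(\|u\|>1-h),\qquad H(r)=-\log\nu(\|x\|>r).
\]
The OT quantile of $\nu$ is the gradient of a convex potential $\varphi$. By symmetry,
\[
\nabla\varphi(u)=r(h)\,\omega,\qquad\text{where }H(r(h))=-\log M(h).
\]
It is a homeomorphism from $B^d$ onto $\R^d$. Put $a(h)=-hr'(h)$.

\begin{lemma}\label{lem:radial}
\begin{enumerate}[(i)]
\item A tail exponent satisfies $rV'(r)\to\infty$, $\log r=o(V)$ and $\log V'=o(V)$.
\item For $\nu\in\Ps$ we have $H'\sim V'$ and $H\sim V$. The function $r(h)$ is $C^2$ for small $h$, and as $h\to0$,
\[
aV'(r)\to m/2,\qquad a/r\to0,\qquad ha'/a\to0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The hypothesis says that $(1/V')'\to0$, or equivalently that $(\log V')'=o(V')$. Integration gives (i).

The function $V_1=V-(d-1)\log r$ has $V_1'\sim V'$ and $(1/V_1')'\to0$. Since $e^{-H(r)}=C\int_r^\infty e^{-V_1}$, l'H\^opital's rule gives $H'\sim V_1'$. Hence $H''=H'(H'-V_1')=o(H'^2)$. Next, $M(h)=h^{m/2}M_0(h)$ with $M_0$ positive and $C^2$ on $[0,1/2]$, so that $aH'(r)=m/2+hM_0'/M_0$. This gives the first two limits. Logarithmic differentiation gives $ha'/a=aH''/H'+O(h)\to0$.
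\end{proof}

Thus $r$ and $a$ are slowly varying at $0$, and $\varphi$ is continuous on the closed ball. Fix a small $h_1$ such that $r$ is $C^2$ and $a\le r$ on $(0,h_1]$. We shall often use that
\begin{equation}\label{eq:slow}
r,\ a,\ 1/a\le n^{o(1)}\ \text{ uniformly on }[n^{-4},h_1],\qquad H'\le n^{o(1)}\ \text{ on }[0,r(n^{-4})].
\end{equation}

\subsection{The complete Q-Q plot}

Let $\cU^n=\{U_1,\dots,U_n\}$, $\cX^n$ and $\cY^n$ be the first $n$ terms of independent i.i.d.\ sequences with distributions $\mu$, $\nu_X$ and $\nu_Y$. Denote the last two densities by $f_X$ and $f_Y$. The empirical OT quantile $T_X:\cU^n\to\cX^n$ is the bijection that minimises $\sum_j\|U_j-T_X(U_j)\|^2$, or equivalently maximises $\sum_j\ip{U_j}{T_X(U_j)}$. It is almost surely unique. Define $T_Y$ in the same way. We drop the subscript when only one sample is involved.

\begin{definition}[Complete OT Q-Q plot]
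The $i$-th panel of the complete plot is
\[
\Delta_i^n=\bigl\{\bigl(\ip{T_X(U_j)}{e_i},\ip{T_Y(U_j)}{e_i}\bigr):1\le j\le n\bigr\},
\]
where $e_1,\dots,e_d$ is the canonical basis. The direction and the two levels of the $j$-th pair are
\[
\omega_j=\frac{U_j}{\|U_j\|},\qquad s_j=-\frac{\log f_X(T_X(U_j))}{\log n},\qquad t_j=-\frac{\log f_Y(T_Y(U_j))}{\log n}.
\]
\end{definition}

\subsection{Leave-one-out cells}

Fix distinct points $u_1,\dots,u_n$, and let $T$ be their optimal matching with an i.i.d.\ sample $X_1,\dots,X_n$ from an absolutely continuous distribution $\nu$. Let $c_j$ be the largest total inner product of a matching between $\{u_i:i\ne j\}$ and $\{X_1,\dots,X_{n-1}\}$. Define
\begin{equation}\label{eq:cells}
\psi(x)=\max_j\bigl(\ip{u_j}{x}+c_j\bigr),\qquad C_j=\{x:\psi(x)=\ip{u_j}{x}+c_j\}.
\end{equation}
The cells $C_j$ overlap in null sets and do not depend on $X_n$. If $X_n$ is replaced by $x$, then, for almost every $x$, the point $x$ is matched to $u_j$ exactly when $x\in C_j$. Let
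\[
\cN_j=\{x:\ip{u_j}{x}\ge\ip{u_i}{x}\text{ for all }i\}.
\]
This is the normal cone at $u_j$ of the convex hull of the reference points. The next lemma is essentially the observation of \cite{Leonard1983} that marginal values are dual prices.

\begin{lemma}\label{lem:cells}
For every $j$, $\;T(u_j)+\cN_j\subset C_j$.
\end{lemma}
\begin{proof}
Clearly $C_j+\cN_j\subset C_j$, so it suffices to show that $T(u_j)\in C_j$. This is immediate for the index $j_0$ with $T(u_{j_0})=X_n$.

For $l\ne j_0$, give the arc $i\to l$ the length $\ip{u_l-u_i}{T(u_l)}$. This is the loss incurred when $u_i$ takes over the partner of $u_l$. Cycles have nonnegative length, by optimality. A matching that omits $u_j$ and $X_n$ is obtained from $T$ by a path from $j_0$ to $j$ and some disjoint cycles. Hence $c_{j_0}-c_j$ is the distance from $j_0$ to $j$. For $j\ne j_0$ and any $i$, the triangle inequality gives $-c_j\le-c_i+\ip{u_j-u_i}{T(u_j)}$. This says that $T(u_j)\in C_j$.
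\end{proof}

\section{Pairing of the extreme observations}\label{sec:pairing}

By Lemma~\ref{lem:cells}, a vertex of the convex hull can receive an observation of any size beyond that of its present partner. We must show that many vertices actually do so. The difficulty is that moving one observation may rearrange many pairs.

\begin{lemma}[Insertion inequality]\label{lem:insertion}
In the setting of Lemma~\ref{lem:cells}, fix $J\subset\{1,\dots,n\}$ and a Borel set $A$. Put
\[
Z=\#\{j\in J:T(u_j)\in A\},\qquad\lambda=n\sum_{j\in J}\nu\bigl(A\cap(T(u_j)+\cN_j)\bigr).
\]
Then $\E[\lambda\,\mathbf 1\{Z\le k\}]\le k+1$ for every $k\ge0$.
\end{lemma}
\begin{proof}
Add an independent observation $X_0$. For $0\le i\le n$, let $T^{(i)}$ be the optimal matching of the $n$ observations other than $X_i$. Call an observation a \emph{hit} of a matching if it lies in $A$ and its partner has index in $J$. Let $Z^{(i)}$ be the number of hits of $T^{(i)}$, so that $Z=Z^{(0)}$. By Lemma~\ref{lem:cells} and exchangeability,
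\[
\E[\lambda\,\mathbf 1\{Z\le k\}]\le n\,\pr\bigl(Z^{(0)}\le k,\ X_0\text{ is a hit of }T^{(n)}\bigr)=\E|I|,
\]
where $I=\{0\le i<n:Z^{(i)}\le k,\ X_i\text{ is a hit of }T^{(n)}\}$. We show that $|I|\le k+1$ almost surely.

For $l<n$, let $u(l)$ be the partner of $X_l$ under $T^{(n)}$, and give the arc $i\to l$ the length $\ip{X_l-X_i}{u(l)}$. All the optimal matchings are almost surely unique. As in the previous proof, $T^{(i)}$ is therefore obtained from $T^{(n)}$ by passing partners along the unique shortest path $\pi_i$ from $n$ to $i$. If $l$ lies on $\pi_i$, then $\pi_l$ is an initial piece of $\pi_i$.

If $I$ is nonempty, choose $i\in I$ for which $\pi_i$ has the fewest arcs. No other element of $I$ lies on $\pi_i$. All the others thus keep their partners and are hits of $T^{(i)}$. Hence $|I|-1\le Z^{(i)}\le k$.
\end{proof}

We also need the fact that large observations are matched in their own direction; compare \cite{Hallin2021} and \cite{Segers2022}.

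\begin{lemma}\label{lem:direction}
For every $\delta>0$ there is $K$ such that, almost surely for large $n$, every $j$ with $\|T(U_j)\|>K$ satisfies $\bigl\|U_j-T(U_j)/\|T(U_j)\|\bigr\|\le\delta$.
\end{lemma}
\begin{proof}
Cover $S^{d-1}$ by finitely many balls of radius $\gamma$ centred on it. Choose $K_0$ such that $\nu(\|x\|>K_0)$ is less than the $\mu$-mass of each ball. Eventually each ball contains a point $U_i$ with $\|T(U_i)\|\le K_0$. Let $e=T(U_j)/\|T(U_j)\|$, and take such a $U_i$ within $2\gamma$ of $e$. The inequality $\ip{T(U_j)-T(U_i)}{U_j-U_i}\ge0$ gives $\ip{e}{U_j}\ge1-2\gamma-2K_0/K$. Choose $\gamma$ small and then $K$ large.
\end{proof}

\begin{proposition}\label{prop:fill}
Let $\nu_X,\nu_Y\in\Pl$, $\omega\in S^{d-1}$ and $\gamma>0$. Let $s,t>\kappa$ with $s+t<1+\kappa$. Then w.h.p.\ at least $n^{1+\kappa-s-t-\gamma}$ indices $j$ satisfy
\[
\|U_j-\omega\|\le\gamma,\qquad|s_j-s|\le\gamma,\qquad|t_j-t|\le\gamma .
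\]
\end{proposition}
\begin{proof}
Fix $\eps>0$ with $11\eps<\min(\gamma,\,s-\kappa,\,t-\kappa,\,1+\kappa-s-t)$. A small $\delta\in(0,\gamma)$ is chosen below.

\emph{Step 1: vertices of the convex hull.} Let $\eta=(\log^2n/n)^{2/(d+m-1)}$. A cap of $B^d$ of height $\eta/2$ has mass at least $c\log^2n/n$. By a union bound over an $\eta/2$-net of directions, w.h.p.\ every cap of height $\eta$ meets $\cU^n$. Then each unit vector $e\in\cN_j$ has $\ip{U_j}{e}\ge1-\eta$, so that $\|U_j-e\|^2\le2\eta$. The solid angle $\alpha_j$ of $\cN_j$ is thus at most $n^{\kappa-1+o(1)}$. It vanishes unless $\|U_j\|\ge1-\eta$, which w.h.p.\ holds for at most $n^{1-\kappa+o(1)}$ indices.

The cones cover $\R^d$, and those with $\alpha_j<n^{\kappa-1-\eps}$ have total angle $o(1)$. It follows that w.h.p.\ the set
\[
J_0=\{j:\|U_j-\omega\|\le\delta,\ \alpha_j\ge n^{\kappa-1-\eps}\}
\]
has at least $n^{1-\kappa-o(1)}$ elements.

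\emph{Step 2: mass of the translated cones.} Let $\mathcal C$ be the convex cone spanned by the unit vectors within $2\delta$ of $\omega$. W.h.p., for every $j\in J_0$ we have $\cN_j\subset\mathcal C$ and, by Lemma~\ref{lem:direction}, either $T_X(U_j)\in\mathcal C$ or $\|T_X(U_j)\|\le K$.

With $\phi$ and $V$ belonging to $\nu_X$, let $r_1<r_2$ be the radii at which $\phi(\omega)V$ equals $s\log n$ and $(s+\eps)\log n$. Put
\[
A_X=\{x:r_1\le\|x\|\le r_2,\ \operatorname{dist}(x,\mathcal C)\le K\},\qquad B_X=\{x\in\mathcal C:\|x\|>r_1\}.
\]
For small $\delta$ and large $n$, Lemma~\ref{lem:radial}(i) gives
\[
r_2-r_1\ge n^{-o(1)},\qquad n^{-s-2\eps}\le f_X\le n^{-s+\eps}\text{ on }A_X,\qquad\nu_X(B_X)\le n^{-s+\eps}.
\]
Suppose that $j\in J_0$ and $T_X(U_j)\notin B_X$. Then $\|T_X(U_j)\|\le r_1$. Every ray from $T_X(U_j)$ with direction in $\cN_j$ therefore meets $A_X$ in a set of length at least $r_2-r_1$. Hence
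\begin{equation}\label{eq:conemass}
\nu_X\bigl(A_X\cap(T_X(U_j)+\cN_j)\bigr)\ge n^{-s-2\eps}\alpha_j(r_2-r_1)^d/d\ge2n^{\kappa-1-s-4\eps}.
\end{equation}
Define $A_Y$ and $B_Y$ in the same way, with $t$ in place of $s$.

\emph{Step 3: two insertions.} The numbers $q_j=\pr(T_X(U_j)\in B_X\mid\cU^n)$ sum to $n\nu_X(B_X)$. So at most $n^{1-s+2\eps}$ of them exceed $n^{-\eps}$. Remove these indices from $J_0$, and do the same for the second sample. The remaining set $J_1$ depends only on $\cU^n$, and w.h.p.\ $|J_1|\ge n^{1-\kappa-\eps}$.

Let $J\subset J_1$ be determined by $(\cU^n,\cY^n)$, and suppose that $k=|J|n^{\kappa-s-5\eps}\ge1$. By Markov's inequality, w.h.p.\ at least half of the indices in $J$ satisfy \eqref{eq:conemass}. In Lemma~\ref{lem:insertion}, applied conditionally with $A=A_X$, we then have $\lambda\ge n^\eps k$. The lemma gives $\pr(Z\le k,\ \lambda\ge n^\eps k)\le2n^{-\eps}$. Thus w.h.p.
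\[
\#\{j\in J:T_X(U_j)\in A_X\}>|J|\,n^{\kappa-s-5\eps}.
\]
The same holds with the samples exchanged. Applied to $J_1$, it shows that $J_2=\{j\in J_1:T_Y(U_j)\in A_Y\}$ has at least $n^{1-t-6\eps}$ elements w.h.p. Taking $J=J_2$ gives $n^{1+\kappa-s-t-11\eps}$ indices with the required properties.
\end{proof}

\section{The empirical potential near the sphere}\label{sec:reg}

In this section there is one sample, from $\nu\in\Ps$. Let $R=r(n^{-3})=n^{o(1)}$. Almost surely, all the observations have norm at most $R$ for large $n$. An \emph{empirical potential} will mean any convex $R$-Lipschitz function $\varphi_n$ on $\R^d$ such that $T(U_j)\in\partial\varphi_n(U_j)$ for all $j$. All estimates below are uniform over these functions.

Let $D(u,v)=\varphi(u)-\varphi(v)-\ip{\nabla\varphi(v)}{u-v}$. For $u=(1-h)\omega$ and $v=(1-h')\omega'$,
\begin{equation}\label{eq:D}
D(u,v)=\int_h^{h'}\bigl(r(t)-r(h')\bigr)\,dt+\tfrac12\,r(h')(1-h)\|\omega-\omega'\|^2 .
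\end{equation}
Near the sphere, the integral also equals $\int_h^{h'}(t-h)\,a(t)\,dt/t$.

\subsection{A global estimate}

\begin{lemma}\label{lem:global}
There is $c_0>0$ such that, almost surely for large $n$, the oscillation of $\varphi_n-\varphi$ on the closed ball is at most $n^{-c_0}$.
\end{lemma}
\begin{proof}
The points $X_i'=(\nabla\varphi)^{-1}(X_i)$ are i.i.d.\ with distribution $\mu$. The matching $T$ minimises the total cost $D(U_j,X_i')$, since this cost differs from $-\ip{U_j}{X_i}$ by functions of one index. By slow variation of $r$,
\[
|\varphi(u)-\varphi(v)|\le R\|u-v\|+n^{-2},
\]
and hence $D(u,X_i')\le2R\|u-X_i'\|+n^{-2}$.

Cover the ball by $O(n^{1/4})$ disjoint cubes of side $n^{-1/(4d)}$. By Hoeffding's inequality, the numbers of points $U_j$ and $X_i'$ in each cube eventually differ by at most $n^{3/5}$. Matching within cubes as far as possible shows that the mean optimal cost is at most $CRn^{-1/(4d)}$.

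Let $\gamma=n^{-1/(8d(d+m+1))}$. Eventually every $u$ in the closed ball has at least $cn\gamma^{d+m}$ reference points within distance $\gamma$. One of them has cost at most $\gamma$. Its partner $x$ satisfies $\|x\|\le R$ and
\[
F(u')\ge F(u)+\ip{x}{u'-u}-5R\gamma\qquad(\|u'\|\le1)
\]
for both $F=\varphi$ and $F=\varphi_n$.

Now divide a segment into $k$ equal steps $b$, with corresponding vectors $x_0,\dots,x_k$. On the $i$-th step, the increments of both functions lie between $\ip{x_{i-1}}{b}-5R\gamma$ and $\ip{x_i}{b}+5R\gamma$. The total increments therefore differ by at most $4R/k+10kR\gamma$. Take $k=\lceil\gamma^{-1/2}\rceil$.
\end{proof}

\subsection{Boundary coordinates}

Fix $\eps\in(0,\kappa/2)$ and put $\sigma=\min\{c_0/30,\ \eps/(20(d+m))\}$. A \emph{frame} is a triple $(e,\rho,b)$ in which:
\begin{itemize}
\item $e$ belongs to a fixed $1/n$-net of $S^{d-1}$ with $O(n^{d-1})$ points;
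\item $\rho$ is a power of $1/2$ with $n^{-(1-\eps)/(d+m-1)}\le\rho\le n^{-3\sigma}$;
\item $b\in n^{-2}\mathbb Z^d$ and $\|b\|\le n^{-2\sigma}$.
\end{itemize}
The number of frames is polynomial in $n$, and all estimates are uniform over frames.

Let $\Lambda(h)=\int_0^h(a/r)$. By Lemma~\ref{lem:radial}, $\Lambda(h)\sim ha/r$. Near $e$ we use the coordinates
\[
\xi=(z,y),\qquad z=\frac{\omega-\ip{\omega}{e}e}{\rho}\in e^\perp\simeq\R^{d-1},\qquad y=\frac{\Lambda(h)}{\rho^2}.
\]
We identify $Q=\{\|z\|<1,\ 0\le y<1\}$ with the corresponding neighbourhood of $e$ in the closed ball, and write $Q^+=Q\cap\{y>0\}$. Distances in $Q$ are measured in the coordinates $\xi$. Topological terms are relative to the half-space $\{y\ge0\}$, so a compact subset of $Q$ may touch the sphere. Put
\[
h_0=\Lambda^{-1}(\rho^2),\qquad r_0=r(h_0),\qquad\tau=r_0\rho^2,\qquad\theta=(n\rho)^{-\sigma}/r_0,\qquad\delta=n^{-4\sigma}.
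\]
Then
\begin{equation}\label{eq:theta}
\theta\tau=n^{-\sigma}\rho^{2-\sigma},\qquad n^{-\sigma-o(1)}\le\theta\le n^{-\sigma/2}.
\end{equation}
From now on, a \emph{cube} is a half-open cube of the grid $n^{-6\sigma}\mathbb Z^d$, in the coordinates $\xi$, that is contained in $Q$.

On $Q$ we have $r\ge r_0$. Locally uniformly in $Q^+$, slow variation gives
\[
h/h_0\to y,\qquad h_0^{-1}\,dh/dy\to1,\qquad r/r_0\to1,\qquad ah_0/\tau\to1.
\]
Formula \eqref{eq:D} now yields three bounds for $u,v\in Q$ and large $n$.
\begin{itemize}
\item[(D1)] If $\|\xi(u)-\xi(v)\|\ge\gamma>0$, then $D(u,v)\ge c(\gamma)\tau$.
\item[(D2)] On a compact subset of $Q^+$, $D(u,v)\le C\tau\|\xi(u)-\xi(v)\|^2$, and $D(\cdot,v)$ is $C\tau$-Lipschitz.
\item[(D3)] If $u,v$ lie in one cube and $r(h')\le2R$, then $D(u,v)\le\delta\theta\tau/2$.
\end{itemize}
For the radial part of (D1), keep only the middle third of the range of integration. For (D3), the range has length at most $n^{-3}+n^{-6\sigma+o(1)}\rho^2$ by \eqref{eq:slow}, and the integrand is at most $r(t)+2R$ in absolute value. Hence $D\le n^{-6\sigma+o(1)}\rho^2$.

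Fix a countable family $\cG$ of smooth functions with compact support in $Q$, containing $0$, which approximates every smooth function in $C^2$ on compact subsets of $Q$. For a frame and $g\in\cG$, define on the closed ball
\[
\beta=\varphi+\ip{b}{\cdot}+\theta\tau g,
\]
and let $D_\beta$ be defined like $D$, with $\beta$ in place of $\varphi$. The linearised transport equation involves the operator
\[
\cL=\Delta_z+y\,\partial_y^2+\tfrac m2\,\partial_y .
\]
Under the substitution $y=\|\zeta\|^2/4$, with $\zeta\in\R^m$, this is the Laplacian in $(z,\zeta)$.

\begin{lemma}\label{lem:counts}
Fix $g\in\cG$. For large $n$, $\beta$ is convex, $\nabla\beta$ is a bijection from $B^d$ onto $\R^d$, and $D/2\le D_\beta\le2D$. Moreover $r\le2R$ wherever $\|\nabla\beta\|\le R$.

Put $v_j=(\nabla\beta)^{-1}(T(U_j))$, $N(A)=\#\{j:U_j\in A\}$ and $N_\beta(A)=\#\{j:v_j\in A\}$. Almost surely, uniformly over frames and cubes $P$,
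\begin{equation}\label{eq:counts}
N(P)=n\mu(P)\bigl(1+O(n^{-2\sigma})\bigr)\ge1,\qquad
\frac{N_\beta(P)}{N(P)}=1+\vartheta_P\bigl(\cL g(\xi_P)+o(1)\bigr).
\end{equation}
Here $\xi_P$ is the centre of $P$, and $n^{-\sigma-o(1)}\le\vartheta_P\le\theta$.
\end{lemma}
\begin{proof}
Let $G=\theta\tau g$ and $\vartheta=\theta r_0/r\le\theta$. Write $\nabla_S$ for differentiation in $\omega$. By Lemma~\ref{lem:radial}, uniformly on $Q^+$,
\begin{gather*}
G_h=\vartheta a g_y,\qquad(h/a)\,G_{hh}=\vartheta\bigl(yg_{yy}+o(1)\bigr),\qquad\nabla_S^2G=\vartheta r\bigl(\nabla_z^2g+o(1)\bigr),\\
\nabla_SG=O(\vartheta r\rho),\qquad\nabla_SG_h=O(\vartheta a/\rho).
\end{gather*}
In the polar frame, $\nabla^2\varphi$ is diagonal, with radial entry $a/h$ and tangential entries $r/(1-h)$. The radial, tangential and mixed blocks of $\nabla^2G$ are
\[
G_{hh},\qquad\frac{\nabla_S^2G}{(1-h)^2}-\frac{G_h}{1-h}I,\qquad-\frac{\nabla_SG_h}{1-h}-\frac{\nabla_SG}{(1-h)^2}.
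\]
We have $ha/r=O(\rho^2)$, $hr/a\to0$ and $a/r\to0$. Hence $(\nabla^2\varphi)^{-1/2}\nabla^2G\,(\nabla^2\varphi)^{-1/2}$ is $O(\vartheta)$, and its trace is $\vartheta(yg_{yy}+\Delta_zg+o(1))$.

It follows that $\beta-\varphi/2$ and $2\varphi-\beta$ are convex, which gives the bounds on $D_\beta$. The radial derivative of $\beta$ is $r(1+o(1))+O(\|b\|)$. It tends to infinity at the sphere, so $\beta-\ip{x}{\cdot}$ has a unique minimum, in the open ball, for every $x$. This proves the first assertions.

On $Q\cap\{h\ge n^{-3}\}$ we have $\vartheta,\ \vartheta a\ge n^{-\sigma-o(1)}$, and therefore
\[
\|\nabla\beta\|=r-G_h+O(n^{-2\sigma})=r-\vartheta a\bigl(g_y+o(1)\bigr).
\]
Since $aV'(r)\to m/2$ and $(1/V')'\to0$, the distribution $\mu_\beta$ of $(\nabla\beta)^{-1}(X_1)$ satisfies there
\[
\frac{d\mu_\beta}{d\mu}=\frac{f(\nabla\beta)\det\nabla^2\beta}{f(\nabla\varphi)\det\nabla^2\varphi}=1+\vartheta\bigl(\cL g+o(1)\bigr).
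\]
For $h<n^{-3}$ we have $\|\nabla\beta\|\ge r(2h)-\|b\|\ge r(4n^{-3})$. This region thus has mass $O(n^{-3})$ under both $\mu$ and $\mu_\beta$.

Since $dh/dy\ge\rho^2$, every cube has $\mu(P)\ge cn^{-6\sigma(d+m)}\rho^{d+m-1}\ge n^{-1+\eps/2}$. Both counts are binomial. By Chernoff's bound, their relative errors exceed $n^{-2\sigma}$ with probability at most $4\exp(-cn^{\eps/2-4\sigma})$. A union bound and the Borel--Cantelli lemma give \eqref{eq:counts}, with $\vartheta_P$ the $\mu$-average of $\vartheta$ over $P$.
\end{proof}

For the rest of the section, fix an outcome for which Lemma~\ref{lem:global} holds and Lemma~\ref{lem:counts} holds for every $g\in\cG$. The remaining arguments are deterministic.

\subsection{Improvement of flatness}

Say that $\varphi_n$ is \emph{flat} in the frame $(e,\rho,b)$ if, for some constant $b_0$, the function
\[
w_n=\frac{\varphi_n-\varphi-\ip{b}{\cdot}-b_0}{\theta\tau}
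\]
satisfies $|w_n|\le1$ on $Q$. Given $g\in\cG$, put $W=w_n-g$. Say that $u$ is \emph{linked} to $v$ if $\nabla\beta(v)\in\partial\varphi_n(u)$. Every $u$ in the closed ball is linked to some $v$, and $U_j$ is linked to $v_j$. For a linked pair, the subgradient inequality reads
\begin{equation}\label{eq:key}
W(u')\ge W(u)+\frac{D_\beta(u,v)-D_\beta(u',v)}{\theta\tau}\qquad(\|u'\|\le1).
\end{equation}

\begin{lemma}\label{lem:local}
Suppose that $\varphi_n$ is flat, that $u$ is linked to $v$, and that one of the two points lies in a fixed compact subset of $Q$. Then for large $n$ both lie in $Q$, and $\|\xi(u)-\xi(v)\|\to0$ uniformly.
\end{lemma}
\begin{proof}
Otherwise, for some fixed small $\gamma$, the open Euclidean segment between $u$ and $v$ contains a point $u'\in Q$ at distance $\gamma$ from the endpoint that lies in the compact set.

Suppose that this endpoint is $u$. Convexity along the segment gives $D_\beta(u,v)-D_\beta(u',v)\ge D_\beta(u,u')$. By \eqref{eq:key} and (D1), $W(u')-W(u)\ge c/\theta$.

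Suppose that it is $v$. The function $W+D_\beta(\cdot,v)/(\theta\tau)$ is convex and, by \eqref{eq:key}, is minimal at $u$. Its value at $u'$ is thus at most its value at $v$. By (D1), $W(v)-W(u')\ge c/\theta$.

Both conclusions contradict the boundedness of $W$ on $Q$.
\end{proof}

\begin{proposition}\label{prop:compact}
Along a sequence $n\to\infty$, let $\varphi_n$ be flat in some frame. Then a subsequence of $w_n$ converges, uniformly on compact subsets of $Q$, to a function $w$ such that $w(z,\|\zeta\|^2/4)$ is harmonic on $\{\|z\|<1,\ \|\zeta\|<2\}\subset\R^{d-1+m}$.
\end{proposition}
\begin{proof}
\emph{Step 1: growth of level sets.} Fix a closed ball $K\subset Q^+$, an open ball $\Omega\subset K$, a function $g\in\cG$, and numbers $k>0$ and $C_g\ge1+\sup_\Omega|\cL g|$. The density of $\hat\mu=\mu/\mu(Q)$ in the coordinates $\xi$ is bounded above and below on $K$. By \eqref{eq:key} with $g=0$, Lemma~\ref{lem:local} and (D2), $w_n$ is $C/\theta$-Lipschitz near $K$. Hence $W$ oscillates by at most $\delta=o(\theta)$ on each cube there.

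Let $E_t$ denote either $\Omega\cap\{W>t\}$ or $\Omega\cap\{W<-t\}$. Suppose that $E_t$ is nonempty and stays at a fixed positive distance from $\partial\Omega$. Put $t'=t-C_1k^2\theta$, where $C_1$ is large and depends only on $K$. We claim that for large $n$ there is a nonempty set $A$ with $A^{k\theta}\subset\Omega$ and
\begin{equation}\label{eq:sandwich}
\hat\mu(E_t)\le(1+C_g\theta)\,\hat\mu(A),\qquad\hat\mu(A^{k\theta})\le(1+C_g\theta)\,\hat\mu(E_{t'}).
\end{equation}
All the sets constructed below lie in $\Omega$, by Lemma~\ref{lem:local}.

In the first case, let $A_1$ be the union of the cubes meeting $E_t$. Let $A$ be the union of the cubes containing some $v_j$ with $U_j\in A_1$. Then $N(A_1)\le N_\beta(A)$, and \eqref{eq:counts} gives the first inequality. By \eqref{eq:key} and (D2), we even have $A^{k\theta}\subset E_{t'}$.

In the second case, take $A=E_t$. Let $A_2$ be the union of the cubes meeting $A^{k\theta}$, and $A_1$ the union of the cubes containing some $U_j$ with $v_j\in A_2$. Then $N_\beta(A_2)\le N(A_1)$, and $A_1\subset E_{t'}$ by \eqref{eq:key} and (D2). This proves the claim.

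The Brunn--Minkowski inequality bounds the volume of $A^{k\theta}\setminus A$ from below, and gives $\hat\mu(A^{k\theta})^{1/d}\ge\hat\mu(A)^{1/d}+ck\theta$. Consequently, with $c_1>0$ depending only on $K$,
\begin{equation}\label{eq:growth}
\hat\mu(E_{t'})^{1/d}\ge(1-C_g\theta)\,\hat\mu(E_t)^{1/d}+c_1k\theta .
\end{equation}

\emph{Step 2: compactness in $L^1$.} Choose $g\in\cG$ with $|g|\le1/2$ on a smaller concentric ball $\Omega'$, and $g\ge4$ near $\partial\Omega$. Let $W_\theta(\xi)$ be the minimum of $W$ within distance $\theta$ of $\xi$. The first case of Step 1, with $k=1$, gives
\[
\hat\mu(\Omega\cap\{W>t\})\le\hat\mu(\Omega\cap\{W_\theta>t-C_1\theta\})+C\theta\qquad(t\ge-2).
\]
Integrating over $-2\le t\le\sup_\Omega W$, we obtain
\[
\int_\Omega\bigl[(W+2)_+-(W_\theta+2)_+\bigr]\,d\hat\mu\le C\theta .
\]
On compact subsets of $\Omega'$ the integrand is $W-W_\theta$. A translation of length at most $\theta$ therefore changes $w_n$ there by $O(\theta)$ in $L^1$. By the triangle inequality, one of length $l$ changes it by $O(l+\theta)$. The mollifications of $w_n$ at scale $\theta$ are thus locally bounded in $BV$, and within $O(\theta)$ of $w_n$ in $L^1$. Pass to a subsequence with $w_n\to w$ in $L^1_{\rm loc}(Q^+)$. Along it, define on $Q$
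\[
\ow(\xi)=\limsup_{n\to\infty,\ \xi'\to\xi}w_n(\xi'),\qquad\uw(\xi)=\liminf_{n\to\infty,\ \xi'\to\xi}w_n(\xi').
\]

\emph{Step 3: $\ow=\uw$ almost everywhere.} Let $\xi_0\in Q^+$ be a Lebesgue point of $w$, and let $0<\gamma<1/4$. Let $\Omega$ be the ball of small radius $l$ about $\xi_0$. Choose $g\in\cG$ within $\gamma$ of $4\|\xi-\xi_0\|^2/l^2$ in $C^2(\overline\Omega)$. We may take $k=1/l$ and $C_g=C_2/l^2$, with $C_2$ independent of $l$.

For infinitely many $n$, the set $\Omega\cap\{W>t\}$ is nonempty at $t=\ow(\xi_0)-2\gamma$. It stays away from $\partial\Omega$ for all $t\ge\ow(\xi_0)-3\gamma$. Applying \eqref{eq:growth} $\lfloor\gamma l^2/(C_1\theta)\rfloor$ times gives
\[
\hat\mu\bigl(\Omega\cap\{w_n>\ow(\xi_0)-4\gamma\}\bigr)^{1/d}\ge\frac{c_1l}{C_2}\bigl(1-e^{-C_2\gamma/C_1}\bigr)-o(1).
\]
So $\{w\ge\ow(\xi_0)-4\gamma\}$ has positive lower density at $\xi_0$. It follows that $w(\xi_0)\ge\ow(\xi_0)$. The second case of Step 1 gives $w(\xi_0)\le\uw(\xi_0)$ in the same way.

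\emph{Step 4: comparison up to the sphere.} Let $\Omega$ be relatively open with compact closure in $Q$. It may now meet $\{y=0\}$. Let $g$ be smooth. We claim that
\begin{equation}\label{eq:comparison}
\begin{aligned}
\cL g<0\text{ on }\overline\Omega\ &\Longrightarrow\ \max_{\overline\Omega}(\ow-g)=\max_{\partial\Omega}(\ow-g),\\
\cL g>0\text{ on }\overline\Omega\ &\Longrightarrow\ \min_{\overline\Omega}(\uw-g)=\min_{\partial\Omega}(\uw-g).
\end{aligned}
\end{equation}
By approximation we may assume that $g\in\cG$.

Suppose that the first statement fails. Then there are $t_0<t_1$ such that, for infinitely many $n$ and all $t\in[t_0,t_1]$, the set $E_t=\Omega\cap\{W>t\}$ is nonempty and stays away from $\partial\Omega$. Let $A$ be the union of the cubes containing a point $v$ to which some $u\in E_t$ is linked. By Lemma~\ref{lem:local}, \eqref{eq:key} and (D3), we have $\emptyset\ne A\subset E_{t-\delta}$. Hence, by \eqref{eq:counts}, $N(E_{t-\delta})\ge1$ and
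\[
N(E_{t-\delta})\ge N(A)\ge(1+n^{-2\sigma})N_\beta(A)\ge(1+n^{-2\sigma})N(E_t).
\]
After $\lfloor(t_1-t_0)n^{4\sigma}\rfloor$ iterations the count exceeds $n$, which is impossible.

For the second statement, put $F_t=\Omega\cap\{W<t\}$ and let $A$ be the union of the cubes meeting $F_t$. By the same three facts, $v_j\in A$ implies $U_j\in F_{t+\delta}$. Therefore
\[
N(F_{t+\delta})\ge N_\beta(A)\ge(1+n^{-2\sigma})N(A)\ge(1+n^{-2\sigma})\max\{1,N(F_t)\},
\]
and iteration gives the same contradiction.

\emph{Step 5: conclusion.} Regard $\ow$ and $\uw$ as functions of $(z,\zeta)$. By \eqref{eq:comparison}, they are respectively subharmonic and superharmonic on $\{\zeta\ne0\}$, in the viscosity sense and hence in the usual one. Their difference is nonnegative, subharmonic and zero almost everywhere, so it vanishes there. Thus $w=\ow=\uw$ is bounded and harmonic on $\{\zeta\ne0\}$. The set $\{\zeta=0\}$ has codimension $m\ge2$ and is polar, so $w$ extends harmonically across it.

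It remains to identify $\ow$ and $\uw$ at a point $(z_0,0)\in Q$. Given $\gamma>0$, choose a small $l$, and then $y_1\le\gamma l^2/(4d)$, such that $|w-w(z_0,0)|\le\gamma$ on the closure of $\Omega=\{\|z-z_0\|<l,\ 0\le y<y_1\}$. Let
\[
g=2l^{-2}\bigl(\|z-z_0\|^2-2d\,y\bigr),\qquad\cL g=2l^{-2}\bigl(2(d-1)-dm\bigr)<0 .
\]
Where $\|z-z_0\|=l$, we have $\ow-g\le-1+\gamma\le w(z_0,0)+\gamma$. Where $y=y_1$, we have $\ow-g\le w(z_0,0)+2\gamma$. By \eqref{eq:comparison}, $\ow(z_0,0)\le w(z_0,0)+2\gamma$. The function $-g$ gives the opposite bound for $\uw$. Hence $\ow=\uw=w$ on all of $Q$, which is equivalent to the asserted uniform convergence.
\end{proof}

\begin{proposition}\label{prop:flat}
For large $n$, every empirical potential $\varphi_n$ and all $e,\rho$ allowed in a frame, there is $b$ such that $(e,\rho,b)$ is a frame in which $\varphi_n$ is flat.
\end{proposition}
\begin{proof}
A limit $w$ in Proposition~\ref{prop:compact} is harmonic, even in $\zeta$ and bounded by $1$. So there are $C_*=C_*(d,m)$ and $q\in\R^{d-1}$, with $\|q\|\le C_*$, such that
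\[
|w(z,y)-w(0,0)-\ip{q}{z}|\le C_*(\|z\|^2+y)\qquad(\|z\|\le1/4,\ y\le1/16).
\]
Fix a power $\lambda\le1/4$ of $1/2$ with $3C_*\lambda^2\le\lambda^{2-\sigma}$.

We claim that, for large $n$, flatness in $(e,\rho,b)$ implies the flatness inequality for $(e,\lambda\rho,b')$, for some $b'\in n^{-2}\mathbb Z^d$ with
\begin{equation}\label{eq:slope}
\|b'-b\|\le2C_*n^{-\sigma}\rho^{1-\sigma}.
\end{equation}
If not, apply Proposition~\ref{prop:compact} to a sequence of counterexamples. View $q$ as a vector of $e^\perp$, so that $\ip{q}{u}/\rho=(1-h)\ip{q}{z}$, and let $b'$ be a grid point nearest to $b+\theta\tau q/\rho$. The region of the new frame is $\{\|z\|<\lambda,\ y<\lambda^2\}$. On it, $\varphi_n-\varphi-\ip{b'}{\cdot}$ differs from a constant by at most
\[
\theta\tau\bigl(2C_*\lambda^2+o(1)\bigr)\le n^{-\sigma}(\lambda\rho)^{2-\sigma}.
\]
By \eqref{eq:theta} this is the flatness inequality, a contradiction.

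For $\rho\ge\lambda n^{-3\sigma}$, Lemma~\ref{lem:global} gives flatness with $b=0$, because $7\sigma<c_0$. The claim carries it to all smaller allowed $\rho$. The increments \eqref{eq:slope} sum to $O(n^{-3\sigma})$, so the condition $\|b\|\le n^{-2\sigma}$ is preserved.
\end{proof}

\subsection{Consequences for the empirical quantile}

\begin{theorem}\label{thm:resolution}
Let $\nu\in\Ps$ and $0<\eps<\kappa/2$. Almost surely, the following hold uniformly over empirical potentials $\varphi_n$, points $u=(1-h)\omega$ of $B^d\setminus\{0\}$, and $x\in\partial\varphi_n(u)$.
\begin{enumerate}[(i)]
\item $x-\|x\|\omega\to0$.
\item If $M(h)\ge n^{-\kappa+\eps}$, then $H(\|x\|)=-\log M(h)+o(1)$.
\item If $M(h)<n^{-\kappa+\eps}$, then $H(\|x\|)\ge(\kappa-\eps)\log n-O(1)$. Moreover, for large $n$ and all $s\ge0$,
\[
\nu\bigl\{x'\in\partial\varphi_n(u):H(\|x'\|)\ge s\log n\bigr\}\le n^{\kappa-1-s+d\eps}.
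\]
\end{enumerate}
\end{theorem}
\begin{proof}
Define $h_*$ by $M(h_*)=n^{-\kappa+\eps}$. Then $h_*<n^{-7\sigma}$ for large $n$.

First let $h\ge n^{-7\sigma}$, and put $l=n^{-c_0/2}$. The subgradient inequality and Lemma~\ref{lem:global} give
\[
\|x-\nabla\varphi(u)\|\le n^{-c_0}/l+\sup_{\|u'-u\|\le l}\|\nabla\varphi(u')-\nabla\varphi(u)\|.
\]
For $h\ge h_1/2$, (i) and (ii) follow by uniform continuity. For smaller $h$, we have $\|\nabla^2\varphi\|\le n^{7\sigma+o(1)}$ near $u$, so the right side is at most $n^{-c_0/4}$. Then (i) and (ii) follow from \eqref{eq:slow}.

Now let $h<n^{-7\sigma}$. Choose $e$ in the net within $1/n$ of $\omega$, and a power $\rho$ of $1/2$ with
\[
1/16\le\Lambda(\max\{h,h_*\})/\rho^2\le1/4 .
\]
This $\rho$ is allowed, since $\Lambda(h_*)^{1/2}=n^{-(\kappa-\eps)/m+o(1)}$. Take $b$ from Proposition~\ref{prop:flat}. By Lemma~\ref{lem:local} with $g=0$, we have $x=b+\nabla\varphi(v)$, where $v=(1-h')\omega'\in Q$ and $\xi(v)-\xi(u)\to0$. Since $\|b\|+R\rho\to0$, this proves (i). By \eqref{eq:slow} and $H'\sim V'$, passing from $x$ to $x-b$ changes $H(\|\cdot\|)$ and $\log f$ by $o(1)$.

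If $h\ge h_*$, then $y(u)\ge1/16$. Hence $h'/h\to1$, which gives (ii).

If $h<h_*$, then $h'\le h_0=O(h_*)$, which gives the first part of (iii). The set $\partial\varphi_n(u)-b$ lies in a cone of angular radius $2\rho$ about $e$. By spherical symmetry, the mass in (iii) is at most $C\rho^{d-1}n^{-s}$. Finally, $\rho^{d-1}=n^{\kappa-1+(d-1)\eps/m+o(1)}$.
\end{proof}

\section{Limit shape of the complete Q-Q plot}\label{sec:shape}

Define
\[
F_\kappa=\{(s,s):0\le s\le\kappa\}\ \cup\ \{(s,t):s\ge\kappa,\ t\ge\kappa,\ s+t\le1+\kappa\}.
\]

\begin{theorem}[Universal limit set]\label{thm:main}
Let $\nu_X,\nu_Y\in\Ps$, not necessarily equal. Then, in probability,
\[
\{(\omega_j,s_j,t_j):1\le j\le n\}\longrightarrow S^{d-1}\times F_\kappa .
\]
If $s,t>\kappa$ and $s+t<1+\kappa$, then, in probability,
\begin{equation}\label{eq:exponent}
\frac{\log\#\{j:s_j\ge s,\ t_j\ge t\}}{\log n}\longrightarrow1+\kappa-s-t .
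\end{equation}
\end{theorem}
\begin{proof}
Since $H\sim V$, we may redefine $s_j$ as $H_X(\|T_X(U_j)\|)/\log n$, and likewise $t_j$. This changes the levels by $o(1)$ uniformly, almost surely. Put $\ell_j=-\log M(1-\|U_j\|)/\log n$, and fix a small $\eps>0$.

If $\ell_j\le\kappa-\eps$, Theorem~\ref{thm:resolution}(ii) gives $s_j=\ell_j+o(1)$ and $t_j=\ell_j+o(1)$. The variable $\ell_j\log n$ is standard exponential and independent of the uniform direction $\omega_j$. These indices therefore produce exactly the part of the limit that lies over the diagonal up to $\kappa-\eps$. Proposition~\ref{prop:fill} shows that the part over the triangle is filled, and gives the lower bound in \eqref{eq:exponent}.

If $\ell_j>\kappa-\eps$, Theorem~\ref{thm:resolution}(iii) gives $s_j,t_j\ge\kappa-2\eps$ for large $n$. We claim that for fixed $s,t\ge0$, w.h.p.
\begin{equation}\label{eq:upper}
\#\{j:\ell_j>\kappa-\eps,\ s_j\ge s,\ t_j\ge t\}\le n^{1+\kappa-s-t+(d+1)\eps}.
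\end{equation}
Let $\psi^{(i)}$ and $C_j^{(i)}$ be given by \eqref{eq:cells} with $X_i$ left out. Put
\[
\varphi_n^{(i)}(u)=\max_{\|x\|\le R}\bigl(\ip{u}{x}-\psi^{(i)}(x)\bigr),\qquad
K_{ij}=\{x\in C_j^{(i)}:\|x\|\le R,\ H_X(\|x\|)\ge s\log n\}.
\]
Every $x\in C^{(i)}_j$ of norm at most $R$ attains the maximum at $u=U_j$, and so belongs to $\partial\varphi_n^{(i)}(U_j)$. By Lemma~\ref{lem:cells}, each $\varphi_n^{(i)}$ is an empirical potential for large $n$. By Theorem~\ref{thm:resolution}(iii), the count in \eqref{eq:upper} is then eventually at most
\[
\sum_{i,j}\mathbf 1\bigl\{t_j\ge t,\ X_i\in K_{ij},\ \nu_X(K_{ij})\le n^{\kappa-1-s+d\eps}\bigr\}.
\]
Here $X_i$ is independent of $(K_{ij},t_j)$, and $\sum_j\pr(t_j\ge t)=n^{1-t}$. The expectation of the sum is thus at most $n^{1+\kappa-s-t+d\eps}$, and Markov's inequality proves \eqref{eq:upper}.

This gives the upper bound in \eqref{eq:exponent}. Applied to a fine finite grid on the segment $s+t=1+\kappa+(d+2)\eps$, it shows that w.h.p.\ $s_j+t_j\le1+\kappa+(d+3)\eps$ for all $j$. Since $\eps$ is arbitrary, the proof is complete.
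\end{proof}

\begin{rem}
About $n^{1-s}$ observations have level above $s$. Two independent uniformly random subsets of sizes $n^{1-s}$ and $n^{1-t}$, taken from $n^{1-\kappa}$ points, share about $n^{1+\kappa-s-t}$ points. In this sense \eqref{eq:exponent} says that the largest $n^{1-\kappa}$ observations are paired without regard to size. For the uniform reference, $n^{1-\kappa}=n^{(d-1)/(d+1)}$ is the order of the number of vertices of the convex hull of $\cU^n$.
\end{rem}

\begin{corollary}[Bow tie]\label{cor:bowtie}
Let $\nu_X=\nu_Y\in\Ps$, with $V$ regularly varying of index $\alpha>0$, and let $q_n=V^{-1}(\log n)$. For every $i$, the set $\Delta_i^n/q_n$ converges in probability to
\[
\mathcal B_{\kappa,\alpha}=\bigl\{\pm(x,y):\ x,y\ge0,\quad\kappa^{1/\alpha}x\le y\le\kappa^{-1/\alpha}x,\quad x^\alpha+y^\alpha\le1+\kappa\bigr\}.
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:resolution}(i) and the uniform convergence theorem for regularly varying functions, $T_X(U_j)/q_n=(s_j)_+^{1/\alpha}\omega_j+o(1)$ uniformly in $j$. The same holds for $T_Y$. By Theorem~\ref{thm:main}, the limit is
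\[
\{c\,(s^{1/\alpha},t^{1/\alpha}):-1\le c\le1,\ (s,t)\in F_\kappa\}.
\]
The segments joining the origin to $F_\kappa$ fill the triangle with vertices $(0,0)$, $(1,\kappa)$ and $(\kappa,1)$. This identifies the limit with $\mathcal B_{\kappa,\alpha}$.
\end{proof}

We can now say when the compact set may be dropped from the consistency theorem of \cite{Singha2024}, with convergence in probability.

\begin{theorem}\label{thm:criterion}
Let $\nu_X,\nu_Y\in\Ps$. Then $\pr(\Delta_i^n\subset L_\eta\text{ for all }i)\to1$ for every $\eta>0$ if and only if $\nu_X=\nu_Y$ and
\begin{equation}\label{eq:criterion}
\lim_{r\to\infty}\frac{V(r+\eta)}{V(r)}=\infty\qquad\text{for every }\eta>0 .
\end{equation}
\end{theorem}
\begin{proof}
The property of the plot means that $\max_j\|T_X(U_j)-T_Y(U_j)\|\to0$ in probability. Since $H\sim V$, condition \eqref{eq:criterion} is equivalent to
\begin{equation}\label{eq:inverse}
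H^{-1}(cx)-H^{-1}(x)\to0\qquad(x\to\infty)
\end{equation}
for one, and hence every, $c>1$.

Suppose that $\nu_X=\nu_Y$ and that \eqref{eq:inverse} holds. Then $H^{-1}$ is uniformly continuous. Apply Theorem~\ref{thm:resolution} with $\eps=\kappa/4$. By part (i), it is enough to compare the norms of $T_X(U_j)$ and $T_Y(U_j)$. In case (ii) they differ by $o(1)$. In case (iii), w.h.p.\ both lie between $H^{-1}(\frac\kappa2\log n)$ and $H^{-1}(3\log n)$, and these bounds differ by $o(1)$.

Conversely, suppose that the maximum tends to zero. The two empirical measures then have the same weak limit, so $\nu_X=\nu_Y$. Fix $\kappa<t<s<1$. Since $(1,\kappa)\in F_\kappa$, w.h.p.\ some pair has one norm above $H^{-1}(s\log n)$ and the other below $H^{-1}(t\log n)$. The difference of these two deterministic numbers must tend to zero. By monotonicity, \eqref{eq:inverse} holds for $1<c<s/t$.
\end{proof}

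\begin{rem}
On the line, the largest values of two samples are paired with each other. Their difference tends to zero under the stability condition of \cite{Gnedenko1943}, which here reads $V(r+\eta)-V(r)\to\infty$. In dimension $d\ge2$ the difference is replaced by a ratio. The exponent $V(r)=r^2/2$ satisfies the first condition. Even $V(r)=e^r$ fails the second, while $V(r)=e^{r^2}$ satisfies it.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Example: Two standard Gaussian samples}

With the uniform reference, $\kappa=2/(d+1)$. Each panel, divided by $\sqrt{2\log n}$, converges to two opposite sectors of the disc of radius $\sqrt{(d+3)/(d+1)}$. Their opening angle is $\arcsin\frac{d-1}{d+3}$, which is about $19^\circ$ for $d=3$ and equals $30^\circ$ for $d=5$. Moreover, in probability,
\[
\frac{\max_j\|T_X(U_j)-T_Y(U_j)\|}{\sqrt{2\log n}}\longrightarrow1-\sqrt{\frac2{d+1}} .
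\]
The largest observation of either sample has level tending to $1$, so its partner has level tending to $\kappa$. It is therefore plotted against an observation only $\sqrt{2/(d+1)}$ times as large, although the two distributions are the same.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\begin{scope}[scale=3.6]
\draw[->] (0,0)--(1.15,0) node[right]{$s$};
\draw[->] (0,0)--(0,1.15) node[above]{$t$};
\filldraw[fill=gray!35] (.5,.5)--(1,.5)--(.5,1)--cycle;
\draw[very thick] (0,0)--(.5,.5);
\draw[dotted] (.5,.5)--(.5,0) node[below]{$\kappa$};
\draw[dotted] (1,.5)--(1,0) node[below]{$1$};
\end{scope}
\begin{scope}[shift={(8.5,2.05)},scale=1.75]
\filldraw[fill=gray!35] (0,0)--(35.26:1.2247) arc (35.26:54.74:1.2247)--cycle;
\filldraw[fill=gray!35] (0,0)--(215.26:1.2247) arc (215.26:234.74:1.2247)--cycle;
\draw[->] (-1.2,0)--(1.2,0);
\draw[->] (0,-1.2)--(0,1.2);
\draw[dashed] (-1.1,-1.1)--(1.1,1.1);
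\draw[dotted] (1,.7071)--(1,0) node[below]{$1$};
\end{scope}
\end{tikzpicture}
\caption{\small\sf Limit sets for $d=3$ and the uniform reference. Left: the set $F_{1/2}$ of pairs of levels. Right: one panel of the complete plot of two standard Gaussian samples, divided by $\sqrt{2\log n}$. The dashed line is the diagonal.}
\label{fig}
\end{figure}

\subsection{Example: Two correlated Gaussian samples}

Let both samples come from $N(0,\Sigma)$ with $\Sigma$ positive definite, as in Section 5.1 of \cite{Singha2024}. This distribution belongs to $\Pl$, with $V(r)=r^2/2$ and $\phi(\omega)=\ip{\omega}{\Sigma^{-1}\omega}$. As $\omega$ varies, $\ip{\omega}{e_i}/\sqrt{\phi(\omega)}$ ranges over $[-\sqrt{\Sigma_{ii}},\sqrt{\Sigma_{ii}}]$. By Proposition~\ref{prop:fill} and Lemma~\ref{lem:direction}, for every $\gamma>0$, w.h.p.\ every point of $\mathcal B_{\kappa,2}$ lies within $\gamma$ of $\Delta_i^n/\sqrt{2\Sigma_{ii}\log n}$. Each panel thus fills at least the same bow tie.

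\subsection{Example: The effect of the reference distribution}

Draw a uniform point on the unit sphere of $\R^{d+m}$ and keep its first $d$ coordinates. The resulting reference has density proportional to $(1-\|u\|^2)^{m/2-1}$, and $m=2$ gives the uniform distribution. For standard Gaussian samples, the opening angle becomes
\[
\arcsin\frac{1-\kappa}{1+\kappa}=\arcsin\frac{d-1}{d+2m-1}.
\]
It can be made arbitrarily small, and the two assignment problems keep the same size. By Theorem~\ref{thm:criterion}, no fixed $m$ removes the effect entirely.

\section{Conclusion}

For the spherical light-tailed distributions considered here, the empirical OT quantile recovers the size of an observation down to tail probability $n^{-\kappa+o(1)}$. Beyond that point it still recovers the direction, but observations of very different sizes are paired. The ends of a complete Q-Q plot should therefore be compared with the bow tie, since equal distributions already produce departures from the diagonal of that size. A reference distribution with less mass near the sphere narrows the region.

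These are first-order results on the scale of $\log n$, and they do not provide finite-sample bands. Three cases remain untreated: the outer bound for non-spherical distributions, regularly varying tails, and the entropic plot with a regularisation parameter tending to zero.

\end{document}
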